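\documentclass[preprint,authoryear,12pt]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\begin{frontmatter}

\title{A short proof of consistency and asymptotic normality of the maximum likelihood estimators for controlled branching processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a controlled branching process, a random mechanism decides how many individuals reproduce in each generation. Gonz\'alez, Minuesa and del Puerto showed that, in the supercritical case, the maximum likelihood estimators computed from the family tree are strongly consistent and asymptotically normal on the set of unbounded growth. A short, self-contained proof of this result is presented. Each normalized estimation error is reduced to a first-order recursion whose coefficient tends to a constant smaller than one. This recursion gives tightness and also identifies the limit law. One argument serves for the offspring and the control parameters, and no central limit theorem for random sums or martingales is used. The hypotheses on the limit of the geometrically normalized process turn out to be unnecessary.
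\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Controlled branching processes describe populations in which the number of progenitors of a generation may differ from its size, for instance because of predation or migration. They were introduced by \citet{SZ74}, and random control was first considered by \citet{Yanev76}. Maximum likelihood estimation under deterministic control was studied by \citet{GMP04,GMP05}, and weighted conditional least squares estimation under random control by \citet{Sriram07}. More recently, \citet{BHK25} examined which parameters admit consistent estimators when only population and progenitor counts are available, and \citet{GMPV26} obtained large deviation results for ratios of these counts.

For random control, \citet{GMP16} found the maximum likelihood estimators based on the whole family tree. Their main theoretical result states that these estimators are strongly consistent and asymptotically normal on the set where the population grows without bound. It has two parts: their Theorem 3.6, on the offspring parameters, and their Theorem 3.8, on the control parameters.

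We know of three routes to asymptotic normality in this kind of problem. The first, followed by \citet{Dion74,Dion75} for the Bienaym\'e--Galton--Watson process and by \citet{GMP16} for the offspring parameters, quotes the central limit theorem for a random number of summands. The normalized number of summands has a random limit here, so the version needed is that of \citet{BHR63} or \citet[Section 17]{Bill68}. Its proof combines R\'enyi's mixing theorem with either a maximal inequality and a discretization of the random limit, or a functional limit theorem and a random time change. The second route, which goes back to \citet{HB71}, was followed by \citet{Sriram07} and, for the control parameters, by \citet{GMP16}. It replaces the generation sizes by their geometric approximations, proves joint normality for the last $J$ generations, and then lets $J\to\infty$. The third route quotes a general limit theorem, either for martingale arrays (see \citealp{AK78}) or for explosive processes (see \citealp[Theorem 8.2]{HL15}, and \citealp{BP20}). All three compare the random amount of information in the sample with a deterministic sequence.

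Our aim is to give a simpler proof, which never makes that comparison. We keep the random normalization throughout and look at one generation at a time. The normalized error $T_n$ satisfies
$$T_{n+1}=\lambda_nT_n+\text{(contribution of generation $n$)},\qquad \lambda_n\to\lambda<1.$$
This makes $\{T_n\}$ tight. It also shows that the asymptotic distance $\delta(t)$ between the characteristic function of $T_n$ and the normal one satisfies $\delta(t)\leq\delta(\lambda t)$. Tightness gives $\delta(t)\to0$ as $t\to0$, so $\delta$ vanishes identically. All five normal limits in \citet{GMP16} follow from this argument, and under weaker hypotheses. The only substantial results that we quote are Kolmogorov's strong law of large numbers, L\'evy's continuity theorem, and L\'evy's upward theorem for conditional expectations.

Several ingredients are borrowed. The closest earlier argument is that of \citet{HL15}, as presented by \citet{BP20}. It also uses conditional characteristic functions, and we take from it the use of the density martingale to change the measure. Their theorem assumes stochastic boundedness and a deterministic norming sequence. Identifying a limit law through a recursion is familiar from stochastic approximation (see \citealp{Fabian68}) and from the contraction method (see \citealp{Rosler91}). For consistency we number the progenitors consecutively, a classical device that also underlies the first route above.

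The rest of the paper is arranged as follows. Section \ref{sec:model} fixes the model and the notation. Section \ref{sec:mle} recalls the estimators and states two preliminary propositions and the limit theorems. Section \ref{sec:conclusions} contains some final comments. All the proofs are collected in Appendices A--D, with the central argument in Appendix C.

\section{The Probability Model}\label{sec:model}

A controlled branching process (CBP) starts from a fixed non-negative integer $Z_0$ and evolves according to
\begin{equation}\label{eq:model}
Z_{n+1}=\sum_{j=1}^{\phi_n(Z_n)}X_{nj},\qquad n\geq0.
\end{equation}
All the variables take non-negative integer values. The offspring numbers $X_{nj}$ are independent copies of a variable $X$ with law $p=\{p_k\}_{k\geq0}$, mean $m$, and finite variance $\sigma^2$. The control processes $\{\phi_n(k)\}_{k\geq0}$, $n\geq0$, are independent of one another and of the offspring numbers. The law of $\phi_n(k)$ does not depend on $n$, and has finite mean $\varepsilon(k)$ and variance $\sigma^2(k)$. Conditioning on the number of progenitors gives
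\begin{equation}\label{eq:moments}
E[Z_{n+1}|Z_n=k]=m\varepsilon(k),\qquad Var[Z_{n+1}|Z_n=k]=\sigma^2\varepsilon(k)+m^2\sigma^2(k).
\end{equation}
Empty sums, and quotients with a null denominator, are read as $0$.

When the control is to be estimated, it is taken from a power series family:
\begin{equation}\label{eq:power}
P[\phi_n(k)=j]=\frac{a_k(j)\theta^j}{A_k(\theta)},\qquad A_k(\theta)=\sum_{j=0}^\infty a_k(j)\theta^j=A_1(\theta)^k,\qquad k\geq0,\ \theta\in\Theta.
\end{equation}
The coefficients $a_k(j)\geq0$ are known, and the interval $\Theta=\{\theta>0:0<A_1(\theta)<\infty\}$ is assumed open. We exclude the case of a constant $\phi_0(1)$, in which the model does not depend on $\theta$. With $\mu(\theta)=\theta A_1'(\theta)/A_1(\theta)$, differentiation of the series gives $\varepsilon(k)=k\mu(\theta)$ and $\sigma^2(k)=k\theta\mu'(\theta)$. In particular, $\mu$ is continuous and strictly increasing.

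\begin{remark}
\citet{GMP16} write their regularity condition as $\prod_{k\in C}A_k=A_{\sum_{k\in C}k}$ for sets $C$ of positive integers. This is equivalent to $A_k=A_1^k$, $k\geq0$. Indeed, it gives $A_0=1$ (take $C$ empty), $A_{k+1}=A_1A_k$ for $k\geq2$, and $A_2A_3=A_5=A_1^2A_3$. The converse is clear.
\end{remark}

\section{Maximum Likelihood Estimators with Complete Data}\label{sec:mle}

Suppose that the family tree has been recorded up to generation $n$. Put
$$Y_l=\sum_{i=0}^lZ_i,\qquad \Delta_l=\sum_{i=0}^l\phi_i(Z_i),\qquad Y_l(k)=\sum_{i=0}^l\sum_{j=1}^{\phi_i(Z_i)}I_{\{X_{ij}=k\}}.$$
These count, in generations $0,\ldots,l$, the individuals, the progenitors, and the progenitors with $k$ offspring. The estimators under study are
$$\widehat p_{k,n}=\frac{Y_{n-1}(k)}{\Delta_{n-1}},\qquad \widehat m_n=\sum_{k=0}^\infty k\widehat p_{k,n}=\frac{Y_n-Z_0}{\Delta_{n-1}},\qquad \widehat\sigma_n^2=\sum_{k=0}^\infty(k-\widehat m_n)^2\widehat p_{k,n},$$
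$$\widehat\mu_n=\frac{\Delta_{n-1}}{Y_{n-1}},\qquad \widehat\theta_n=\mu^{-1}(\widehat\mu_n),\qquad \widehat\tau_{m,n}=\frac{Y_n-Z_0}{Y_{n-1}}.$$

\begin{thm}[\citealp{GMP16}, Theorem 3.1 and Corollary 3.2]\label{thm:mle}
Assume \eqref{eq:power} and $\widehat\mu_n\in\mu(\Theta)$. Then the six statistics above are the maximum likelihood estimators of $p_k$, $m$, $\sigma^2$, $\mu(\theta)$, $\theta$, and $m\mu(\theta)$, respectively.
\end{thm}

For completeness, Appendix A recalls the standard calculation.

\subsection{Asymptotic behaviour}

Write $\D=\{Z_n\to\infty\}$ and $P_\D=P[\,\cdot\,|\D]$. Our working assumptions are:
\begin{equation}\label{eq:cond}
\begin{split}
(a)&\ \ \varepsilon(k)/k\to\tau<\infty\text{ as }k\to\infty,\text{ and }\sup_{k\geq1}\sigma^2(k)/k<\infty.\\
(b)&\ \ \tau_m=\tau m>1,\text{ and }P[\D]>0.
\end{split}
\end{equation}
Under \eqref{eq:power}, condition (a) holds with $\tau=\mu(\theta)$.

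\begin{remark}\label{rem:W}
\citet{GMP16} assume in addition that $Z_n\tau_m^{-n}$ converges almost surely (a.s.) to a finite variable $W$, with $P[W>0]>0$ and $\{W>0\}=\D$ a.s. None of this is used here.
\end{remark}

The proof rests on two preliminary results. The first contains all that we need to know about the growth of the population.

\begin{prop}\label{prop:growth}
Under \eqref{eq:cond}, a.s. on $\D$,
$$\frac{Y_{n+1}}{Y_n}\to\tau_m,\qquad \frac{\Delta_n}{Y_n}\to\tau,\qquad \frac{\Delta_{n+1}}{\Delta_n}\to\tau_m.$$
\end{prop}

Ratio limits of this kind are known (see \citealp[Theorem 4]{GMoP02}, and \citealp[Proposition 3.5]{GMP16}). So as not to depend on those results, Appendix B gives a direct proof by the usual Lyapunov function method.

The second result is the source of all the normal limits.

\begin{prop}\label{prop:clt}
Let $\{\F_n\}_{n\geq0}$ be a filtration, and let $\eta$ be a random variable with mean $0$ and variance $v<\infty$. For each $n\geq0$, let $N_n$ be an $\F_n$-measurable non-negative integer valued variable, and let $\xi_n$ be an $\F_{n+1}$-measurable variable which, conditionally on $\F_n$, is distributed under $P$ as a sum of $N_n$ independent copies of $\eta$. Put
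$$V_n=\sum_{l=0}^{n-1}N_l,\qquad T_n=\frac1{\sqrt{V_n}}\sum_{l=0}^{n-1}\xi_l.$$
Let $P'\ll P$ be a probability measure under which $V_{n+1}/V_n$ converges a.s. to a constant $\rho\in(1,\infty)$. Then $T_n\xrightarrow{d}N(0,v)$ under $P'$.
\end{prop}

This is proved in Appendix C.

We can now state Theorems 3.6 and 3.8 of \citet{GMP16} under the reduced hypotheses. The first concerns the offspring law and does not require \eqref{eq:power}.

\begin{thm}\label{thm:offspring}
Assume \eqref{eq:cond}.
\begin{enumerate}
\item[(i)] Almost surely on $\D$, $\widehat p_{k,n}\to p_k$ for all $k\geq0$, $\widehat m_n\to m$, and $\widehat\sigma_n^2\to\sigma^2$.
\item[(ii)] Under every probability measure $P'\ll P_\D$:
\begin{enumerate}
\item[(a)] $\Delta_{n-1}^{1/2}(\widehat p_{k,n}-p_k)\xrightarrow{d}N(0,p_k(1-p_k))$ for each $k\geq0$,
\item[(b)] $\Delta_{n-1}^{1/2}(\widehat m_n-m)\xrightarrow{d}N(0,\sigma^2)$,
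\item[(c)] $\Delta_{n-1}^{1/2}(\widehat\sigma_n^2-\sigma^2)\xrightarrow{d}N(0,Var[(X-m)^2])$, provided that $E[X^4]<\infty$.
\end{enumerate}
\end{enumerate}
\end{thm}

The second concerns the control parameters and the growth rate.

\begin{thm}\label{thm:control}
Assume \eqref{eq:power} and \eqref{eq:cond}.
\begin{enumerate}
\item[(i)] Almost surely on $\D$, $\widehat\theta_n$ is defined for all large $n$, $\widehat\theta_n\to\theta$, $\widehat\mu_n\to\mu(\theta)$, and $\widehat\tau_{m,n}\to\tau_m$.
\item[(ii)] Under every probability measure $P'\ll P_\D$:
\begin{enumerate}
\item[(a)] $Y_{n-1}^{1/2}(\widehat\mu_n-\mu(\theta))\xrightarrow{d}N(0,\theta\mu'(\theta))$,
\item[(b)] $Y_{n-1}^{1/2}(\widehat\tau_{m,n}-\tau_m)\xrightarrow{d}N(0,\sigma^2\mu(\theta)+m^2\theta\mu'(\theta))$.
\end{enumerate}
\end{enumerate}
\end{thm}

Appendix D deduces both theorems from the two propositions.

\begin{remark}\label{rem:strength}
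\begin{enumerate}
\item[(i)] When a limiting variance is positive, division by its square root gives pointwise convergence to the standard normal distribution function, which is the form used by \citet{GMP16}. They state Theorem \ref{thm:control}(ii) for $P'=P_\D$, and assume that $\phi_n(k)$ is distributed as a sum of $k$ independent copies of one variable. Appendix D shows that this assumption follows from \eqref{eq:power}.

\item[(ii)] If $0$ is absorbing and $P[Z_n\to0]+P[\D]=1$, then the events $\{Z_n>0\}$ decrease to $\D$ up to a null set. Hence $P[\,\cdot\,|Z_n>0]\to P_\D$ in total variation, and the normal limits also hold conditionally on $Z_n>0$.

\item[(iii)] Dropping the hypotheses in Remark \ref{rem:W} enlarges the scope of Theorem \ref{thm:offspring}. Take $Z_0=1$, $p_2=p_3=1/2$, and $\phi_n(k)=k+\lceil k/\log(k+2)\rceil$. Then $2^n\leq Z_n\leq6^n$, and \eqref{eq:cond} holds with $\tau_m=m$. Moreover,
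$$\frac{Z_n}{m^n}=\prod_{l<n}\frac{\phi_l(Z_l)}{Z_l}\cdot\prod_{l<n}Q_l,\qquad Q_l=\frac{Z_{l+1}}{m\phi_l(Z_l)}>0.$$
Since $E|Q_l-1|\leq2^{-l/2}$, the second product has a positive limit a.s. The first diverges, because its $l$-th factor is at least $1+1/\log(6^l+2)$. Thus no finite limit $W$ exists.
\end{enumerate}
\end{remark}

\section{Concluding Remarks}\label{sec:conclusions}

The asymptotic normality of the complete data estimators has been derived from two features of the model. The number of observations contributed by a generation is determined before their values are drawn, and the latest generation accounts for an asymptotically constant, positive fraction of the sample. The first feature gives an exact formula for a conditional characteristic function, even with a random normalization. The second makes that formula a contraction.

The central limit theorem for random sums assumes neither feature, which explains why its proof is harder. Using them, we need no mixing theorem, maximal inequality, Lindeberg condition, or joint limit law for several generations. The limit $W$ does not appear either. Conditioning on $\D$ costs only the identity \eqref{eq:change} below. This replaces the simplifying assumption $P[\D]=1$ made in parts of the proofs of \citet{GMP16}, which does not hold for Poisson, binomial, or negative binomial control.

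Our results concern complete data. We make no claim about the expectation-maximization algorithms that \citet{GMP16} developed for incomplete samples.

\section*{Appendix A. Proof of Theorem \ref{thm:mle}}

Consider a possible history of the first $n$ generations, with progenitor numbers $\phi_l^*$, offspring numbers $x_{lj}$, and hence sizes $z_0=Z_0$ and $z_{l+1}=\sum_{j\leq\phi_l^*}x_{lj}$. It prescribes the values of one control variable per generation and of finitely many distinct offspring variables. By independence, its probability is
\begin{equation}\label{eq:history}
\prod_{l=0}^{n-1}\Big(P[\phi_l(z_l)=\phi_l^*]\prod_{j=1}^{\phi_l^*}p_{x_{lj}}\Big).
\end{equation}
Under \eqref{eq:power}, the log-likelihood is therefore, up to a term free of the parameters,
$$\Delta_{n-1}\sum_k\widehat p_{k,n}\log p_k+\big(\Delta_{n-1}\log\theta-Y_{n-1}\log A_1(\theta)\big),$$
where the sum is over the $k$ with $\widehat p_{k,n}>0$. Forgetting the order of the progenitors within each generation changes only the omitted term. The inequality $\log x\leq x-1$ gives $\sum_k\widehat p_{k,n}\log(p_k/\widehat p_{k,n})\leq0$, so the first part is greatest at $p_k=\widehat p_{k,n}$. The second part has derivative $Y_{n-1}(\widehat\mu_n-\mu(\theta))/\theta$, which is positive for $\theta<\widehat\theta_n$ and negative for $\theta>\widehat\theta_n$. The other four estimators are obtained by substitution.\qed

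\section*{Appendix B. Proof of Proposition \ref{prop:growth}}

Fix $r\in(1,\tau_m)$. By \eqref{eq:moments} and \eqref{eq:cond}, given $Z_n=k$, the variable $Z_{n+1}$ has mean $(\tau_m+o(1))k$ and variance $O(k)$. Chebyshev's inequality gives a constant $C$ such that
$$P[Z_{n+1}<rk\,|\,Z_n=k]\leq C/k$$
for all large $k$. Choose $K\geq1$ so large that this holds for $k\geq K$ and that $\gamma=1-1/r-C/K>0$. Put $u(k)=1/\max\{k,K\}$. For $k\geq K$,
$$E[u(Z_{n+1})|Z_n=k]\leq\frac1{rk}+\frac{C}{Kk}=u(k)-\frac\gamma k.$$
For $k<K$, the left-hand side is at most $1/K=u(k)$. Taking expectations and telescoping,
$$\sum_{n=0}^\infty E\big[Z_n^{-1}I_{\{Z_n\geq K\}}\big]\leq\frac{u(Z_0)}\gamma<\infty.$$
Given $Z_n=k$, both $\phi_n(Z_n)$ and $Z_{n+1}$ have variance $O(k)$, so
$$E\left[\sum_{n=0}^\infty\frac{(\phi_n(Z_n)-\varepsilon(Z_n))^2+(Z_{n+1}-m\varepsilon(Z_n))^2}{Z_n^2}\,I_{\{Z_n\geq K\}}\right]<\infty.$$
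The terms of this series therefore tend to $0$ a.s. On $\D$, this means that $\phi_n(Z_n)/Z_n\to\tau$ and $Z_{n+1}/Z_n\to\tau_m$. The Stolz--Ces\`aro lemma gives the first two limits in the statement, and the third follows from them because $\tau>0$.\qed

\section*{Appendix C. Proof of Proposition \ref{prop:clt}}

Write $E$ and $E'$ for expectation under $P$ and $P'$. Put $\lambda_n=(V_n/V_{n+1})^{1/2}$ and $\lambda=\rho^{-1/2}<1$. Then
\begin{equation}\label{eq:rec}
T_{n+1}=\lambda_nT_n+\frac{\xi_n}{\sqrt{V_{n+1}}},
\end{equation}
where $T_n$, $\lambda_n$, and $V_{n+1}$ are $\F_n$-measurable. By hypothesis, $P'$-a.s.,
\begin{equation}\label{eq:limits}
\lambda_n\to\lambda,\qquad V_n\to\infty,\qquad N_n/V_{n+1}\to1-\lambda^2.
\end{equation}

\emph{Step 1: $\{T_n\}$ is tight under $P'$.} Fix $c\in(\lambda,1)$, and define $R_0=0$ and $R_{n+1}=cR_n+|\xi_n|/\sqrt{N_n}$. Since $E[\xi_n^2/N_n]\leq v$, we have $E[R_n]\leq\sqrt v/(1-c)$. Thus $\{R_n\}$ is tight under $P$, and also under $P'$ because $P'\ll P$. Whenever $\lambda_n\leq c$, \eqref{eq:rec} and $V_{n+1}\geq N_n$ give
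$$|T_{n+1}|-R_{n+1}\leq c\,(|T_n|-R_n).$$
Hence, $P'$-a.s., $|T_n|\leq R_n+1$ for all large $n$. This proves tightness.

\emph{Step 2: a recursion for $\psi_n(t)=E'[e^{itT_n}]$.} Fix $t\in\R$, and let $f$ be the characteristic function of $\eta$. By \eqref{eq:rec},
\begin{equation}\label{eq:ccf}
E[e^{itT_{n+1}}|\F_n]=e^{it\lambda_nT_n}\,f\big(t/\sqrt{V_{n+1}}\big)^{N_n}.
\end{equation}
Let $h$ be the density of $P'$ with respect to $P$ on $\sigma(\bigcup_n\F_n)$. By L\'evy's upward theorem, $h_n=E[h|\F_n]\to h$ in $L^1(P)$. Therefore
\begin{equation}\label{eq:change}
\psi_{n+1}(t)-E'\big[E[e^{itT_{n+1}}|\F_n]\big]=E\big[(h-h_n)e^{itT_{n+1}}\big]\to0.
\end{equation}
Consider the two factors on the right of \eqref{eq:ccf}, each of modulus at most $1$. By Step 1, $(\lambda_n-\lambda)T_n\to0$ in $P'$-probability, so the difference between the first factor and $e^{it\lambda T_n}$ tends to $0$ in $P'$-probability. By \eqref{eq:limits} and the expansion $f(s)=1-vs^2/2+o(s^2)$, the second factor tends $P'$-a.s. to $e^{-(1-\lambda^2)vt^2/2}$. Bounded convergence now gives
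\begin{equation}\label{eq:psi}
\psi_{n+1}(t)=e^{-(1-\lambda^2)vt^2/2}\,\psi_n(\lambda t)+o(1).
\end{equation}

\emph{Step 3: the limit.} The function $e^{-vt^2/2}$ satisfies \eqref{eq:psi} with no error term. Subtracting, we find that $\delta(t)=\limsup_n|\psi_n(t)-e^{-vt^2/2}|$ satisfies
$$\delta(t)\leq\delta(\lambda t)\leq\delta(\lambda^2t)\leq\cdots.$$
By tightness, $\sup_n|\psi_n(s)-1|\to0$ as $s\to0$, so $\delta(\lambda^jt)\to0$ as $j\to\infty$. Thus $\delta(t)=0$ for every $t$, and L\'evy's continuity theorem completes the proof.\qed

\section*{Appendix D. Proofs of Theorems \ref{thm:offspring} and \ref{thm:control}}

\emph{Theorem \ref{thm:offspring}(i).} Take independent copies $X_1,X_2,\ldots$ of $X$, independent of the controls. Run the recursion \eqref{eq:model}, giving the progenitors of generation $l$ the next unused values $X_i$, $\Delta_{l-1}<i\leq\Delta_l$, where $\Delta_{-1}=0$. Every finite history still has probability \eqref{eq:history}, a formula which does not depend on \eqref{eq:power}. The family tree thus has the same law, and it suffices to prove (i) for this construction. In it,
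$$\sum_{k=0}^\infty g(k)\widehat p_{k,n}=\frac1{\Delta_{n-1}}\sum_{i=1}^{\Delta_{n-1}}g(X_i)$$
for every function $g$. By Proposition \ref{prop:growth}, $\Delta_n\to\infty$ a.s. on $\D$. If $E|g(X)|<\infty$, the strong law of large numbers shows that this average tends to $E[g(X)]$ a.s. on $\D$. Taking $g(x)=I_{\{x=k\}}$, $g(x)=x$, and $g(x)=x^2$ proves (i).

\medskip
\emph{Theorem \ref{thm:offspring}(ii).} Return to the original construction, and let $E[g(X)^2]<\infty$. Let $\F_n$ be generated by the controls of generations $0,\ldots,n$ and the offspring numbers of generations $0,\ldots,n-1$. Take
$$N_n=\phi_n(Z_n),\qquad \xi_n=\sum_{j=1}^{N_n}\big(g(X_{nj})-E[g(X)]\big).$$
Then $V_n=\Delta_{n-1}$, and $V_{n+1}/V_n\to\tau_m$ $P'$-a.s. by Proposition \ref{prop:growth}. Proposition \ref{prop:clt} gives, under $P'$,
$$\Delta_{n-1}^{1/2}\Big(\sum_{k=0}^\infty g(k)\widehat p_{k,n}-E[g(X)]\Big)\xrightarrow{d}N(0,Var[g(X)]).$$
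The choices $g(x)=I_{\{x=k\}}$ and $g(x)=x$ yield (a) and (b). For (c), take $g(x)=(x-m)^2$. Once $\Delta_{n-1}>0$,
$$\widehat\sigma_n^2=\sum_{k=0}^\infty(k-m)^2\widehat p_{k,n}-(\widehat m_n-m)^2,$$
and $\Delta_{n-1}^{1/2}(\widehat m_n-m)^2\to0$ in $P'$-probability by (i) and (b).\qed

\medskip
\emph{Theorem \ref{thm:control}(i).} Proposition \ref{prop:growth} gives the limits of $\widehat\mu_n$ and $\widehat\tau_{m,n}$. The assertions on $\widehat\theta_n$ follow because $\mu(\Theta)$ is open and $\mu^{-1}$ is continuous.

\medskip
\emph{Theorem \ref{thm:control}(ii).} Let $G$ and $F$ be the probability generating functions of $\phi_0(1)$ and $X$. By \eqref{eq:power}, $E[s^{\phi_n(k)}]=A_k(\theta s)/A_k(\theta)=G(s)^k$ for $0<s\leq1$. Now let $\F_n$ be generated by the controls and the offspring numbers of generations $0,\ldots,n-1$. Then
$$E[s^{\phi_n(Z_n)}|\F_n]=G(s)^{Z_n},\qquad E[s^{Z_{n+1}}|\F_n]=G(F(s))^{Z_n}.$$
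Thus, given $\F_n$, each of $\phi_n(Z_n)$ and $Z_{n+1}$ is distributed as a sum of $Z_n$ independent copies of a fixed variable. In the first case, that variable has mean $\mu(\theta)$ and variance $\theta\mu'(\theta)$. In the second, by \eqref{eq:moments} with $k=1$, it has mean $\tau_m$ and variance $\sigma^2\mu(\theta)+m^2\theta\mu'(\theta)$.

Take $N_n=Z_n$, so that $V_n=Y_{n-1}$ and $V_{n+1}/V_n\to\tau_m$ $P'$-a.s. by Proposition \ref{prop:growth}. Proposition \ref{prop:clt} gives (a) with $\xi_n=\phi_n(Z_n)-\mu(\theta)Z_n$, and (b) with $\xi_n=Z_{n+1}-\tau_mZ_n$.\qed

\end{document}
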